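\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Remark}{Remark}
\newcommand{\F}{\mathsf{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite Blocklength Analysis of the Maxmin Total Variation Problem in AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their study of covert communication over AWGN channels, Yu, Wei and Luo asked which input distribution on a set $\F$ maximizes the smallest total variation distance (TVD) between the induced output and the output of a single point of $\F$. This paper gives achievability and converse bounds on the optimal value $V^*$. For every compact convex $\F$, we determine $1-V^*$ up to a factor polynomial in the blocklength $n$ and the energy, by means of a zero-sum game. This yields the exact exponent under a maximal power constraint $P$ of any size. For the shell $\mu^2nP\le\|x\|^2\le nP$ at covert power $P=\Theta(n^{-1/2})$, we prove that $-\log(1-V^*)=(\frac32-\sqrt2)(1+\mu^2)nP+O(\log n)$ for each fixed $\mu\le0.85$. For larger $\mu$ the leading coefficient is determined within $0.5\%$. On the sphere ($\mu=1$) with $P\le4/\sqrt n$ the formula is not exact, since a code made of rank-one matrices beats it. At covert power, spherically symmetric inputs and covert inputs both have a strictly suboptimal exponent. Moreover, on the sphere at covert power and fixed error probability, solving the maxmin problem loses at least $9\%$ of the throughput in the achievability bound that it was meant to optimize.
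\end{abstract}

\section{Introduction}
In covert communication, a transmitter must reach its receiver while an adversary remains unsure whether anything was sent. Over an AWGN channel, the number of bits that can be delivered in this way in $n$ channel uses is of order $\sqrt n$ \cite{Bash,Wang,Bloch}, and the power is of order $n^{-1/2}$. The methods of finite blocklength analysis \cite{PPV} have been used to refine this law. Second-order results for discrete channels were obtained in \cite{Tahmasbi}, and the case of total variation distance (TVD) was recently completed in \cite{Zhang}. AWGN channels were treated in \cite{Yu,Yu2}.

The achievability bound of Yu, Wei and Luo \cite{Yu} holds for any input distribution on a set $\F$ of admissible codewords. They evaluate it for a Gaussian distribution truncated to a shell, with a ratio $\mu\in[0.7,0.85]$ between the inner and outer radii. To describe how much a better choice could gain, they formulate two problems in terms of TVD, a minimax problem for the converse and a maxmin problem for achievability \cite[Theorems 5 and 7]{Yu}. Both are left for future work. This paper is about the second one,
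\begin{equation}\label{maxmin}
V^*(\F)=\sup_{\nu}\ \inf_{x\in\F}\ V_T(\PP_x,\PP_\nu).
\end{equation}
Here $\nu$ is a distribution on $\F$, $\PP_x=\mathcal N(x,I_n)$, and $\PP_\nu$ is the output distribution induced by $\nu$.

Problems on the converse side are convex, so symmetry can be used. In this way Polyanskiy \cite{Saddle} found the best output distribution in the meta-converse under an equal power constraint; see \cite{Vazquez} for other power constraints. If TVD is replaced by KL divergence, then (\ref{maxmin}) on a sphere is solved by the uniform distribution, because mutual information is concave. With TVD this argument is not available, and we are not aware of any earlier work that determines the exponent of $1-V^*$. We ask whether the symmetric input is nevertheless optimal and, if it is not, by how much it can be beaten. Let $E=nP$ be the energy and $\kappa=\frac32-\sqrt2\approx0.0858$. Our contributions are as follows.
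\begin{itemize}
\item For every compact convex $\F$, we show that $-\log(1-V^*)$ equals, up to logarithmic terms, a number $J(\F)$ defined by a zero-sum game. A random code with $\lfloor e^{J(\F)}\rfloor$ codewords attains it (Theorem \ref{Tgen}).
\item Under a maximal power constraint, the exponent is computed for every $P$. It equals $\kappa E$ for $P\le4.12$ (Theorem \ref{Tball}).
\item For shells at covert power, the exponent is $\kappa(1+\mu^2)E+O(\log n)$ when $\mu\le0.85$, which includes the whole range recommended in \cite{Yu}. For larger $\mu$ our bounds differ by less than $0.5\%$ (Theorem \ref{Tshell}).
\item On the sphere at covert power with $P\le4/\sqrt n$, a code of rank-one matrices has an exponent strictly above $2\kappa E$. Hence convexity cannot be dropped from the first result (Theorem \ref{Tsphere}).
\item At covert power, every spherically symmetric input and every covert input has exponent at most $\mu^2E/8+o(E)$. On the sphere at fixed error probability, solutions of (\ref{maxmin}) do not optimize the achievability bound of \cite{Yu} (Theorem \ref{Tcovert}).
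\end{itemize}

Several tools come from earlier work. When $\nu$ is uniform on a code and $x$ is a codeword, comparing $\PP_x$ with $\PP_\nu$ is a case of Forney's list decoding rule. Our achievability estimate is a union--Chernoff bound of the kind used by Forney \cite{Forney} and Viterbi \cite{Viterbi}, made uniform over all $x\in\F$. Our converse uses the rank of an input in the likelihood order. This is the pairwise error probability that appears in \cite{PPV} and is studied systematically in \cite{Elkayam}. The new step is to bound this rank by the payoff of the same game at a second point of $\F$. For shells we also restrict the noise along a codeword, as in the tangential sphere bound \cite{Poltyrev} and in the noise conditioning of \cite{Perry}. The example on the sphere was suggested by the fact that the second moment threshold and the spectral threshold coincide in spiked matrix models with a spherical prior (see \cite{Perry}).

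Section II gives the model. Section III proves the bounds for general input sets. Sections IV and V treat balls and shells, respectively. Section VI applies the results to covert communication, and Section VII concludes the paper.

\section{The Channel Model}
The channel is $Y=x+Z$ with $x\in\mathbb R^n$ and $Z\sim\mathcal N(0,I_n)$. As in \cite{Yu}, the receiver and the adversary both have unit noise variance. Logarithms are natural, and $Q$ is the standard Gaussian tail function. The input set $\F$ is nonempty, compact and contained in the ball of radius $\sqrt E$ about the origin, where $E=nP$. The main examples are
\[
\F_\mu=\{x:\ \mu^2E\le\|x\|^2\le E\},\qquad 0\le\mu\le1 .
\]
Thus $\F_0$ is the ball and $\F_1$ is the sphere. By \emph{covert power} we mean $P=\Theta(n^{-1/2})$.

Let $p_x$ and $p_\nu=\int p_x\,\nu(dx)$ be the densities of $\PP_x$ and $\PP_\nu$. An input $\nu$ is \emph{$\delta$-covert} if $V_T(\PP_0,\PP_\nu)\le\delta$. Define
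\begin{align*}
w(x,\nu)&=\int\min\{p_x,p_\nu\}\,dy=1-V_T(\PP_x,\PP_\nu),\\
S(\F,\nu)&=-\log\max_{x\in\F}w(x,\nu),\\
S^*(\F)&=\sup_\nu S(\F,\nu)=-\log(1-V^*(\F)).
\end{align*}

The achievability bound \cite[Corollary 1]{Yu} guarantees a code in $\F$ with maximal error probability $\epsilon$ and size at least
\begin{equation}\label{bound}
B(\epsilon,\nu)=\sup_{0<\tau<\epsilon}\frac{\tau}{\sup_{x\in\F}\beta_{1-\epsilon+\tau}(\PP_x,\PP_\nu)} .
\end{equation}
Here $\beta_\alpha(\PP_x,\PP_\nu)$ is the least acceptance probability under $\PP_\nu$ of a test that accepts with probability at least $\alpha$ under $\PP_x$.

The exponent $S=S(\F,\nu)$ marks the error probability at which (\ref{bound}) becomes vacuous. The two error probabilities of any test sum to at least $w(x,\nu)$, so $B(\epsilon,\nu)\le1$ for $\epsilon\le e^{-S}$. For $\epsilon>e^{-S}$, the test $p_x\ge p_\nu$ with $\tau=\epsilon-e^{-S}$ gives $B(\epsilon,\nu)\ge\epsilon e^S-1$. An upper bound on $S^*(\F)$ therefore limits what (\ref{bound}) can give with any input distribution.

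\section{General Results on the Maxmin Problem}
\subsection{Preliminary}
We use the constants
\[
\lambda_0=\sqrt2-1,\qquad s_0=1-\lambda_0,\qquad c_0=\lambda_0s_0\approx0.24264 .
\]
They satisfy $\lambda_0^2=2\kappa$, $s_0^2=4\kappa$, $s_0=\frac12+\kappa$ and $c_0=2\kappa(1+\lambda_0)$.

For $a,\Delta\ge0$, put $b_a(\Delta)=(\Delta/2-a/\Delta)^+$, with $b_a(0)=0$, and
\begin{equation}\label{kernel}
k_a(\Delta)=\min_{0\le\lambda\le1/2}e^{\lambda a-\lambda(1-\lambda)\Delta^2/2}=e^{-b_a(\Delta)^2/2}.
\end{equation}
This kernel is nonincreasing in $\Delta$. For $t\ge0$ it satisfies
\begin{equation}\label{kprop}
k_a\le k_{a+t}\le e^{t/2}k_a,\qquad k_a\big(\sqrt{a/\kappa}\big)=e^{-a}.
\end{equation}
Completing the square gives
\begin{equation}\label{square}
p_x^\lambda p_{x'}^{1-\lambda}=e^{-\lambda(1-\lambda)\|x-x'\|^2/2}\,p_{\lambda x+(1-\lambda)x'} .
\end{equation}
A minimum is at most a weighted geometric mean, so
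\begin{equation}\label{chernoff}
\PP_{x'}[p_{x'}\le e^ap_x]\le\int\min\{e^ap_x,p_{x'}\}\le k_a(\|x-x'\|).
\end{equation}

Consider the zero-sum game with value
\[
G_a(\F)=\min_\nu\max_{x\in\F}\int k_a(\|x-x'\|)\,\nu(dx').
\]
The minimum is attained by weak compactness. In contrast with (\ref{maxmin}), the payoff is linear in $\nu$. By (\ref{kprop}), $G_a$ is positive, continuous and nondecreasing in $a$, and $G_0\le1$. Hence there is a unique number $J=J(\F)\ge0$ with
\[
G_J(\F)=e^{-J}.
\]
For $C\ge1$, monotonicity gives
\begin{equation}\label{compare}
\begin{split}
G_a\le Ce^{-a}\ &\Longrightarrow\ J\ge a-\log C,\\
G_a\ge e^{-a}/C\ &\Longrightarrow\ J\le a+\log C.
\end{split}
\end{equation}

Two standard facts will be used. First, if $U$ is uniform on the unit sphere of $\mathbb R^n$, a comparison of moments gives
\begin{equation}\label{subg}
\EE\,e^{\ip{h}{U}}\le e^{\|h\|^2/(2n)}.
\end{equation}
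Second, an $L$-Lipschitz function of $Z$ has variance at most $L^2$, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/(2L^2)}$ \cite{BLM}. Throughout, we write
\[
\Lambda=6+3n\log(1+E).
\]

\subsection{Achievability and Converse Bounds in General Settings}
The first lemma turns a strategy in the game into a code.

\begin{Lemma}\label{Lsample}
Let $K:\F\times\F\to(0,1]$ be continuous, and let $\log K(x,x')$ be $(\sqrt E/2)$-Lipschitz in $x$. Suppose that $M$ is a positive integer and $\int K(x,x')\nu(dx')\le1/M$ for all $x\in\F$. Then there are points $x_1,\dots,x_M$ in the support of $\nu$ such that $\sum_iK(x,x_i)\le\Lambda$ for all $x\in\F$.
\end{Lemma}
\begin{proof}
Let $\mathsf N$ be a maximal $(2/\sqrt E)$-separated subset of $\F$. Comparing volumes gives $|\mathsf N|\le(1+E)^n$. Draw the $x_i$ independently from $\nu$. Since $e^K\le1+(e-1)K$,
\[
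\EE\sum_{x\in\mathsf N}\exp\Big(\sum_iK(x,x_i)\Big)\le(1+E)^ne^{e-1}.
\]
So some realization has $\sum_iK(x,x_i)\le2+n\log(1+E)$ on $\mathsf N$. Moving from a point of $\F$ to the nearest point of $\mathsf N$ changes $K$ by a factor of at most $e$.
\end{proof}

The second lemma is the basis of our converse bounds. Given $\nu$ and a measurable set $\D\subseteq\F$, define the rank of $x'$ at the output $y$ by
\[
R(x',y)=\nu\{x''\in\D:\ p_{x''}(y)\ge p_{x'}(y)\}.
\]

\begin{Lemma}\label{Lrank}
Let $x\in\F$, $a\ge0$, $T\ge e^{-a}$ and $0<\eta\le1$, and let $m\ge0$ be a measurable function on $\D$. Suppose that for each $x'\in\D$ there are a point $u\in\mathbb R^n$ and a set $A\subseteq\mathbb R^n$ such that
\begin{enumerate}
\item $\PP_u[A]\ge\eta$;
\item $m(x')\,p_u\le p_{x'}\le e^ap_x$ on $A$;
\item $\int_AR(x',y)\,p_u(y)\,dy\le T$.
\end{enumerate}
Then
\[
w(x,\nu)\ge\frac{\eta^2e^{-a}}{4T}\int_\D m\,d\nu .
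\]
\end{Lemma}
\begin{proof}
Put $\vartheta=2T/\eta$ and
\[
f(y)=\int_\D p_{x'}(y)\,1_{\{p_{x'}(y)\le e^ap_x(y),\ R(x',y)\le\vartheta\}}\,\nu(dx').
\]
Fix $y$. The set $\{x'\in\D:R(x',y)\le\vartheta\}$ is a countable increasing union of level sets $\{x'\in\D:p_{x'}(y)\ge t\}$, each of measure at most $\vartheta$. Its measure is therefore at most $\vartheta$, which gives $f\le\vartheta e^ap_x$. Also $f\le p_\nu$ and $\vartheta e^a\ge1$. Hence
\[
w(x,\nu)\ge\frac{e^{-a}}{\vartheta}\int f\,dy .
\]
By 1), 3) and Markov's inequality, the part of $A$ on which $R(x',y)\le\vartheta$ has $\PP_u$-probability at least $\eta/2$. Together with 2), this gives $\int f\,dy\ge\frac\eta2\int_\D m\,d\nu$.
\end{proof}

\begin{Theorem}\label{Tgen}
Let $J=J(\F)$. The uniform distribution $\hat\nu$ on some list of $\lfloor e^J\rfloor$ points of $\F$ satisfies
\begin{equation}\label{ach}
S(\F,\hat\nu)\ge J-\log(2\Lambda).
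\end{equation}
If $\F$ is convex, then
\begin{equation}\label{conv}
S^*(\F)\le J+\log(J+1)+8 .
\end{equation}
\end{Theorem}
\begin{proof}
\emph{Achievability.} Let $M=\lfloor e^J\rfloor$ and $K(x,x')=k_J(\|x-x'\|)$. Each exponent in (\ref{kernel}) has slope at most $\Delta/4\le\sqrt E/2$ in absolute value. So Lemma \ref{Lsample} applies to a distribution that attains $G_J=e^{-J}$. By (\ref{chernoff}), every $x\in\F$ satisfies
\[
w(x,\hat\nu)\le\frac1M\sum_i\int\min\{Mp_x,p_{x_i}\}\le\frac\Lambda M\le2\Lambda e^{-J}.
\]

\emph{Converse.} Fix any $\nu$, put $a=J$, and let $x\in\F$ attain
\begin{equation}\label{T0}
T_0=\max_{x\in\F}\int k_a(\|x-x'\|)\,\nu(dx').
\end{equation}
Then $T_0\ge e^{-a}$. The set
\[
\D=\{x'\in\F:\ k_a(\|x-x'\|)\ge e^{-a-1}\}
\]
contributes at least $T_0/2$ to the integral in (\ref{T0}).

For $x'\in\D$, let $\Delta=\|x'-x\|$, $b=b_a(\Delta)$ and $v=(x'-x)/\Delta$. If $\Delta=0$, let $v$ be any unit vector. Put $h=(2a+2)^{-1/2}$, so that $bh\le1$. Choose
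\[
u=x'-bv,\qquad A=\{y:\ -h\le\ip{y-u}{v}\le0\}.
\]
Then $\PP_u[A]\ge h/4$. On $A$ we have
\begin{align}
\log\frac{p_{x'}(y)}{p_x(y)}&=\Delta\ip{y-x}{v}-\frac{\Delta^2}2\le\frac{\Delta^2}2-b\Delta\le a,\label{side}\\
\log\frac{p_{x'}(y)}{p_u(y)}&=b\ip{y-u}{v}-\frac{b^2}2\ge-1-\frac{b^2}2.\notag
\end{align}
Thus condition 2) of Lemma \ref{Lrank} holds with $m(x')=k_a(\Delta)/e\ge e^{-a-2}$.

It follows that, on $A$, the inequality $p_{x''}\ge p_{x'}$ implies $p_u\le e^{a+2}p_{x''}$. The point $u$ lies on the segment from $x$ to $x'$, so $u\in\F$ by convexity. Hence (\ref{chernoff}), (\ref{kprop}) and (\ref{T0}) give
\[
\int_AR(x',y)p_u(y)\,dy\le\int k_{a+2}(\|u-x''\|)\,\nu(dx'')\le eT_0 .
\]
Lemma \ref{Lrank} with $\eta=h/4$ and $T=eT_0$ now yields
\[
w(x,\nu)\ge\frac{h^2}{16}\cdot\frac{e^{-a}}{4eT_0}\cdot\frac{T_0}{2e}=\frac{e^{-J}}{256e^2(J+1)} .
\]
Since $256e^2<e^8$, this proves (\ref{conv}).
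\end{proof}

\begin{Remark}
The remainder in (\ref{conv}) does not depend on the dimension. Note also that the game has an optimal strategy with all the symmetries of $\F$, because its payoff is linear. The symmetry is lost when the finite code is sampled from this strategy. Theorem \ref{Tcovert} shows that, for $\F_\mu$ at covert power, this step is necessary.
\end{Remark}

\section{The Exponent under Maximal Power Constraint}
In this section Theorem \ref{Tgen} is applied to the ball. Let $\omega(t)=t$ for $0\le t\le1$ and $\omega(t)=1+\log t$ for $t>1$. Define
\begin{equation}\label{jP}
j(P)=\max_{0\le\lambda\le1/2}\frac{\omega(\lambda(1-\lambda)P)}{2(1+\lambda)} .
\end{equation}

\begin{Theorem}\label{Tball}
For $n\ge9$ and $P>0$,
\[
S^*(\F_0)=n\,j(P)+O(\log(n+E)),
\]
where the implied constant is absolute. If $P\le1/c_0\approx4.121$, then $j(P)=\kappa P$, and $J(\F_0)=\kappa E$ exactly for every $n$.
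\end{Theorem}
\begin{proof}
If $X$ is uniform on $\F_1$ and $t\ge0$, then (\ref{subg}) gives
\begin{equation}\label{mgf}
\EE\,e^{-t\|x-X\|^2/2}\le\exp\Big(-\frac t2\big[E+(1-tP)\|x\|^2\big]\Big).
\end{equation}
Suppose that $c_0P\le1$, and let $a=\kappa E$. Taking $\lambda=\lambda_0$ in (\ref{kernel}) and $t=c_0$ in (\ref{mgf}) gives $G_a\le e^{\lambda_0a-c_0E/2}=e^{-a}$. The choice $x=0$ gives $G_a\ge e^{-a}$ by (\ref{kprop}). Thus $J=\kappa E$. The function $\lambda(1-\lambda)/(2(1+\lambda))$ has its maximum $\kappa$ at $\lambda_0$, and $\omega(t)\le t$. So $j(P)=\kappa P$.

Now let $P$ be arbitrary, and put $j=j(P)$ and $a=nj$. Let $\lambda$ attain (\ref{jP}), and let $t=\lambda(1-\lambda)$. If $tP\le1$, the right side of (\ref{mgf}) is at most $e^{-n\omega(tP)/2}$. If $tP>1$, take $X$ uniform on $\F_0$ instead. Stirling's formula then gives
\[
\EE\,e^{-t\|x-X\|^2/2}\le\frac{(2\pi/t)^{n/2}}{\mathrm{vol}(\F_0)}\le C\sqrt n\,e^{-n\omega(tP)/2}.
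\]
In both cases $G_a\le C\sqrt n\,e^{-a}$, where $C$ denotes an absolute constant.

For the opposite bound, note that
\[
\omega(tP)=\min_{0<d\le P}\big[\log(P/d)+td\big].
\]
So (\ref{jP}) says that $\max_\lambda\min_d\Psi(d,\lambda)=j$, where
\[
\Psi(d,\lambda)=\tfrac12\log(P/d)+\tfrac12\lambda(1-\lambda)d-\lambda j .
\]
This function is convex in $d$, concave in $\lambda$, and tends to infinity as $d\to0$. By the minimax theorem, some $d\in(0,P]$ has $\max_\lambda\Psi(d,\lambda)=j$. Equivalently,
\[
(d/P)^{n/2}\,k_a(\sqrt{nd})=e^{-a}.
\]
Rogers \cite{Rogers} proved that, for $n\ge9$, a ball of radius $r\ge1$ can be covered by $Cn^{5/2}r^n$ unit balls. Hence $\F_0$ is covered by $Cn^{5/2}(P/d)^{n/2}$ balls of radius $\sqrt{nd}$. Projecting their centers onto $\F_0$ preserves the covering. Given $\nu$, choose $x$ to be the center of the ball with the largest mass. This shows that $G_a\ge e^{-a}/(Cn^{5/2})$.

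By (\ref{compare}), $J=nj+O(\log n)$. Since $nj\le\kappa E$, Theorem \ref{Tgen} completes the proof.
\end{proof}

\section{The Exponent under Shell and Equal Power Constraints}
\subsection{Bounds for Shells}
For $\mu>0$ the shell is not convex, and the point $u$ in the proof of Theorem \ref{Tgen} may fall into its hole. The rank can still be bounded by the payoff at a suitable multiple of $x'$.

\begin{Theorem}\label{Tshell}
If $0\le\mu\le1$ and $c_0P\le1$, then
\begin{equation}\label{shellach}
S^*(\F_\mu)\ge\kappa(1+\mu^2)E-\kappa c_0\mu^2\frac{E^2}{n}-\log(2\Lambda).
\end{equation}
For each $\mu\in(0,1]$ there is an $E_0(\mu)$ such that the following holds for all $n$ and all $E\ge E_0(\mu)$. If $\mu\le0.85$, then
\begin{equation}\label{shellconv}
S^*(\F_\mu)\le\kappa(1+\mu^2)E+3\log E+8 .
\end{equation}
If $\mu>0.85$, then
\begin{equation}\label{thinconv}
S^*(\F_\mu)\le\big(\kappa+0.0003\,\mu^{-2}\big)(1+\mu^2)E .
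\end{equation}
\end{Theorem}
The proof is given in Appendix A. At covert power, $E^2/n$ is bounded. Theorems \ref{Tball} and \ref{Tshell} then give
\[
S^*(\F_\mu)=\Big(\frac32-\sqrt2\Big)(1+\mu^2)\,nP+O(\log n)
\]
for every fixed $\mu\in[0,0.85]$.

\subsection{A Better Code on the Sphere}
It would be natural to expect the same formula for $\mu=1$. The next theorem shows that it fails.

\begin{Theorem}\label{Tsphere}
For all sufficiently large $E$ and all $n\ge E^2/16$,
\[
S^*(\F_1)\ge(2\kappa+10^{-14})E-\log(3\Lambda),
\]
whereas $J(\F_1)\le2\kappa E+\log2$.
\end{Theorem}
The proof is given in Appendix B. The codewords are random $N\times N$ matrices of rank one, with $N\approx E/4$. Since $N>c_0E$, their pairwise distances are as good for the union bound as those of a random spherical code. Since $N<s_0^2E$, the outputs that dominate this bound have an outlying singular value, and the test can use it. The gain that we prove is tiny and has not been optimized. Its role is to show that (\ref{conv}) can fail for nonconvex sets, and that some restriction on $\mu$ is needed in (\ref{shellconv}).

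\section{Application in Covert Communication and Numerical Results}
\subsection{Covertness and Throughput of Maxmin Inputs}
We now compare the optimal exponent with that of the inputs used in covert communication.

\begin{Theorem}\label{Tcovert}
Fix $\mu\in[0,1]$, and let $n\to\infty$ with $P\to0$ and $E/\log n\to\infty$. Every sequence of distributions $\nu$ on $\F_\mu$ satisfies
\begin{equation}\label{tradeoff}
S(\F_\mu,\nu)\le\frac{\mu^2E}8-\log w(0,\nu)+o(E).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If $\nu$ is spherically symmetric, or $\delta$-covert for a fixed $\delta<1$, then $S(\F_\mu,\nu)\le\mu^2E/8+o(E)$.
\item If $S(\F_\mu,\nu)\ge S^*(\F_\mu)-o(E)$, then $V_T(\PP_0,\PP_\nu)\ge1-e^{-0.046E}$ for large $n$.
\item Let $\mu=1$ and fix $\epsilon\in(0,1)$. Every sequence as in 2) has $\log B(\epsilon,\nu)\le0.454E$ for large $n$. The uniform distribution on $\F_1$ has $\log B(\epsilon,\nu)\ge E/2-o(E)$.
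\end{enumerate}
\end{Theorem}
\begin{proof}
Write $w_0=w(0,\nu)$. The function $w(0,\cdot)$ is concave, so $w_0\ge2Q(\sqrt E/2)\ge2e^{-E}$ for large $E$. The chi-square tail bound \cite[Lemma 1]{Laurent} gives
\[
\PP_0\big[\|Y\|^2<n(1-2\sqrt P)\big]\le e^{-E}.
\]
Hence the outputs with $\|y\|^2\ge n(1-2\sqrt P)$ contribute at least $w_0/2$ to $\int\min\{p_0,p_\nu\}$.

Fix such a $y$, and let $x=\mu\sqrt E\,U$ with $U$ uniform on the unit sphere. Then $p_x(y)\ge p_0(y)$ whenever $\ip{U}{y}\ge t\|y\|$, where $t=\frac\mu2\sqrt{P/(1-2\sqrt P)}$. Write $U$ as a normalized Gaussian vector, and recall that the median of $\chi^2_{n-1}$ is below $n$. This shows that the event has probability at least
\[
\tfrac12\,Q\Big(t\sqrt{n/(1-t^2)}\Big)=e^{-\mu^2E/8-o(E)}.
\]
Integrating over $y$ gives $\EE\,w(x,\nu)\ge w_0\,e^{-\mu^2E/8-o(E)}$. This proves (\ref{tradeoff}).

1) A $\delta$-covert input has $w_0\ge1-\delta$. For any input, the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that
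\begin{equation}\label{BH}
w_0\ge\tfrac12\,e^{-D(\PP_\nu\|\PP_0)}.
\end{equation}
If $\nu$ is spherically symmetric and $X,X'$ are independent with law $\nu$, then (\ref{subg}) gives
\begin{equation}\label{sym}
D(\PP_\nu\|\PP_0)\le\log\int\frac{p_\nu^2}{p_0}=\log\EE\,e^{\ip{X}{X'}}\le\frac{EP}{2}.
\end{equation}
In both cases $-\log w_0=o(E)$.

2) By (\ref{shellach}) and (\ref{tradeoff}),
\begin{align*}
-\log w_0&\ge\big[\kappa(1+\mu^2)-\mu^2/8\big]E-o(E)\\
&\ge(2\kappa-1/8)E-o(E),
\end{align*}
and $2\kappa-1/8>0.0465$.

3) For $x\in\F_1$, the gradient of $\log(p_x/p_\nu)$ at $y$ is $x-\EE[X|Y=y]$, whose norm is at most $2\sqrt E$. Under $\PP_x$, this log-likelihood ratio is therefore within $E^{3/4}$ of $D(\PP_x\|\PP_\nu)$ with probability at least $1-4/\sqrt E$. For each fixed $\alpha\in(0,1)$ it follows that
\[
-\log\beta_\alpha(\PP_x,\PP_\nu)=D(\PP_x\|\PP_\nu)+O(E^{3/4}),
\]
uniformly in $x$ and $\nu$. In (\ref{bound}), use $\beta_{1-\epsilon+\tau}\ge\beta_{1-\epsilon}$ for an upper bound and $\tau=\epsilon/2$ for a lower bound. This gives
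\[
\log B(\epsilon,\nu)=\min_{x\in\F_1}D(\PP_x\|\PP_\nu)+o(E).
\]
We also have
\[
\int D(\PP_x\|\PP_\nu)\,\nu(dx)=\frac E2-D(\PP_\nu\|\PP_0).
\]
For a sequence as in 2), the right side is at most $0.4535E+o(E)$ by (\ref{BH}). For the uniform distribution the integrand is constant, and it equals $E/2-o(E)$ by (\ref{sym}).
\end{proof}

\begin{Remark}
Theorem 7 of \cite{Yu} identifies the best input for (\ref{bound}) with the solution of (\ref{maxmin}). Statement 3) shows that this identification fails on the sphere at fixed $\epsilon$. It rests on the relation $1-\epsilon-\beta_{1-\epsilon}=V_T$, which holds at the likelihood ratio threshold $1$ but is in general only an inequality. The maxmin problem instead determines the smallest $\epsilon$ at which (\ref{bound}) is useful, as explained in Section II.
\end{Remark}

\subsection{Numerical Values of the Exponents}
Table \ref{tab} lists the exponents per unit energy at covert power. The middle column applies in particular to the truncated Gaussian input of \cite{Yu}. For $\mu=0.8$, the value used in the throughput plots there, the optimal exponent is at least $75\%$ larger than that of this input.

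\begin{table}[h]
\centering
\caption{Asymptotic values of $S/E$ at covert power (rounded)}\label{tab}
\begin{tabular}{ccc}
\toprule
$\mu$ & Symmetric or covert inputs & Optimal inputs\\
 & (upper bound) & \\
\midrule
$0$ & $0$ & $0.0858$\\
$0.7$ & $0.0613$ & $0.1278$\\
$0.8$ & $0.0800$ & $0.1407$\\
$0.85$ & $0.0903$ & $0.1478$\\
$1$ & $0.1250$ & between $0.17157$ and $0.17218$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the exponent of the maxmin TVD problem, up to logarithmic terms, for compact convex input sets and for shells with $\mu\le0.85$ at covert power. It is attained by random codes of one particular size. At covert power on balls and shells, optimal inputs can be neither spherically symmetric nor covert. For $\mu>0.85$ we have not found the exact coefficient. It is known within $0.5\%$ at covert power, and the rank-one code shows that on the sphere it is not always the value given by the game.

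\appendices
\section{Proof of Theorem \ref{Tshell}}
We need a geometric inequality. For $s>0$ and $0<\rho\le1$, let
\begin{align*}
g(\lambda)&=\sqrt{2\rho(1-\lambda)}-s/\sqrt{2\lambda},\\
\phi_s(\rho)&=\sup_{0<\lambda\le1/2}\Big\{\tfrac12(1-\lambda)(1-\rho)^2+\big(g(\lambda)^+\big)^2\Big\}.
\end{align*}

\begin{Lemma}\label{Lgeo}
Fix $\mu\in(0,1]$. Let $\bar s=s_0$ if $\mu\le0.85$, and $\bar s=0.61$ otherwise. There is a $\zeta=\zeta(\mu)>0$ with the following property. Let $x',\tilde x\in\F_\mu$ have the same norm $r$ and form an angle $\theta<\pi$. Put $\rho=\max\{s_0,\mu\sqrt E/r\}$ and $a'=[\kappa(1+\mu^2)-\zeta]E$. Then
\begin{equation}\label{geo}
b_{a'}(\|\rho x'-\tilde x\|)\le\bar s\,r\tan(\theta/2).
\end{equation}
\end{Lemma}
\begin{proof}
\emph{Step 1: (\ref{geo}) holds whenever $a'\ge r^2\phi_{\bar s}(\rho)$.} By scaling, take $r=1$. With $q=\sin^2(\theta/2)$ we have
\[
\Delta^2:=\|\rho x'-\tilde x\|^2=(1-\rho)^2+4\rho q,\quad\tan^2\frac\theta2=\frac q{1-q}.
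\]
For $C_1,C_2\ge0$, the AM--GM inequality gives
\[
C_1q-\frac{C_2q}{1-q}\le\Big(\big(\sqrt{C_1}-\sqrt{C_2}\big)^+\Big)^2 .
\]
Take $C_1=2\rho\lambda(1-\lambda)$ and $C_2=\bar s^2/2$. We obtain
\[
\tfrac12\lambda(1-\lambda)\Delta^2-\lambda a'-\tfrac12\bar s^2\tan^2\tfrac\theta2\le\lambda\big(\phi_{\bar s}(\rho)-a'\big)\le0 .
\]
Maximizing over $\lambda$ and using (\ref{kernel}) proves (\ref{geo}).

\emph{Step 2: bounds on $\phi$.} The function $\phi_s(\rho)$ is nonincreasing in $s$. It is convex in $\rho$, because each function $((\sqrt{C_1\rho}-C_2)^+)^2$ has a nondecreasing derivative.

We have $\phi_{s_0}(s_0)\le\kappa$. Indeed, $(1-s_0)^2/2=\kappa$, so it suffices to show that $g(\lambda)\le\sqrt{\lambda\kappa}$. After multiplication by $\sqrt{2\lambda}$, this is the AM--GM inequality $2\sqrt{s_0\lambda(1-\lambda)}\le s_0(1-\lambda)+\lambda$.

The function $g$ is concave, so it lies below its tangent at any point $\lambda_1$. Direct evaluation gives the following values.
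\begin{center}
\footnotesize
\begin{tabular}{cccccc}
\toprule
$s$&$\rho$&$\lambda_1$&$g(\lambda_1)<$&$g'(\lambda_1)\in$&$\sup g<$\\
\midrule
$s_0$&$0.85$&$0.395$&$0.3551$&$(-0.004,0)$&$0.3571$\\
$s_0$&$1$&$0.377$&$0.4417$&$(-0.004,0)$&$0.4437$\\
$0.61$&$1$&$0.385$&$0.4139$&$(0,0.002)$&$0.41413$\\
\bottomrule
\end{tabular}
\end{center}
Hence $\phi_{s_0}(0.85)\le0.14$, $\phi_{s_0}(1)\le0.2$ and $\phi_{0.61}(1)\le0.17151<2\kappa$.

\emph{Step 3: $r^2\phi_{\bar s}(\rho)<\kappa(1+\mu^2)E$.} Scale so that $E=1$. If $\rho=s_0$, the left side is at most $\kappa$. Otherwise $\rho r=\mu$, and there are three cases.
\begin{itemize}
\item Let $\rho\le0.85$. Then $\phi_{\bar s}$ lies below the chord from $(s_0,\kappa)$ to $(0.85,0.14)$. The slope of this chord exceeds $2\kappa$, so the chord minus $\kappa(1+\rho^2)$ is increasing. This difference is negative at $0.85$. Thus $r^2\phi_{\bar s}(\rho)<\kappa(r^2+\mu^2)\le\kappa(1+\mu^2)$.
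\item Let $\rho>0.85$ and $\mu>0.85$. The same argument applies to the chord from $(0.85,0.14)$ to $(1,0.17151)$.
\item Let $\rho>0.85$ and $\mu\le0.85$. The chord from $(0.85,0.14)$ to $(1,0.2)$ is $0.2(2\rho-1)\le0.2\rho^2$. Thus $r^2\phi_{\bar s}(\rho)\le0.2\mu^2<\kappa(1+\mu^2)$.
\end{itemize}
In each case the margin is at least a positive number depending only on $\mu$. Let $\zeta$ be the least of these numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tshell}]
Take $\lambda=\lambda_0$ in (\ref{kernel}) and $t=c_0$ in (\ref{mgf}). This gives $G_a(\F_\mu)\le e^{-a}$ for $a=\kappa E[1+(1-c_0P)\mu^2]$. Now (\ref{shellach}) follows from (\ref{compare}) and (\ref{ach}).

For the converse, fix $\nu$ and put $a=\kappa(1+\mu^2)E$. Below, $E$ is large and all implied constants depend only on $\mu$.

{\bfseries Choice of $x$ and $\D$.} Fix a vector $x_0$ of norm $\mu\sqrt E$. Every point of $\F_\mu$ is within distance $\sqrt{a/\kappa}$ of $x_0$ or of $-x_0$. So (\ref{kprop}) gives
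\begin{equation}\label{half}
G_a(\F_\mu)\ge e^{-a}/2 .
\end{equation}
Define $T_0$ and its maximizer $x$ by (\ref{T0}), so that $T_0\ge e^{-a}/2$. The points $x'$ with $k_a(\|x-x'\|)\ge e^{-a}/4$ contribute at least $T_0/2$. Partition them according to the integer parts of $\|x'\|^2$ and $\ip{x}{x'}$. There are at most $2(E+1)^2$ cells, so some cell $\D$ has
\begin{equation}\label{cell}
\int_\D k_a(\|x-x'\|)\,\nu(dx')\ge\frac{T_0}{4(E+1)^2}.
\end{equation}

{\bfseries Choice of $u$.} Let $x'\in\D$ and $r=\|x'\|$. Define $\Delta$, $b$ and $v$ as in the proof of Theorem \ref{Tgen}. From $e^{-a}/4\le k_a(\Delta)\le e^{\lambda_0a-c_0\Delta^2/2}$ we get
\begin{equation}\label{Dmax}
\Delta^2\le(1+\mu^2)E+12 .
\end{equation}
Let $u_1=x'-bv=(1-s_1)x+s_1x'$, where
\[
s_1=\min\{1,\tfrac12+a/\Delta^2\}\ge s_0-O(1/E).
\]
If $\mu\le0.85$ or $s_1\ge0.61$, take $u=u_1$.

In the remaining case, $\mu>0.85$ and $\Delta^2>a/0.11>1.34E$. Put $r_0=\|x\|$ and $q=\ip{x}{x'}$. Then
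\[
r_0^2-q=\tfrac12(\Delta^2-r^2+r_0^2)\ge r_0\sqrt{\Delta^2-r^2}\ge0.49E .
\]
So $\gamma=(r^2-q)/(r_0^2-q)$ is $O(1)$. The vector $x'+\gamma x$ is orthogonal to $v$, and
\[
\|x'+\gamma x\|^2=\frac{\Delta^2(r^2r_0^2-q^2)}{(r_0^2-q)^2}\le\frac{\Delta^2E}{\Delta^2-E}.
\]
Take $u=u_1+(0.61-s_1)(x'+\gamma x)$. Then
\[
\|u-u_1\|^2\le E\cdot\frac{0.11\Delta^2-a}{\Delta^2}\cdot\frac{0.11\Delta^2-a}{\Delta^2-E}.
\]
Both fractions increase with $\Delta^2$, because $a>0.11E$. By (\ref{Dmax}), the right side is at most $(0.11-\kappa)^2(1+\mu^2)E/\mu^2+O(1)$.

In all cases we therefore have
\[
u=\alpha x+sx',\qquad \alpha=O(1),\qquad \bar s-O(1/E)\le s\le1 .
\]
Also $u-u_1\perp v$ and $\|u-u_1\|\le\xi$. Here $\xi=0$ if $\mu\le0.85$, and $\xi^2/2=0.000294(1+\mu^2)E/\mu^2$ otherwise.

{\bfseries Choice of $A$.} Let $A$ consist of the points $y=u+z$ with
\begin{gather*}
-E^{-1/2}\le\ip{z}{v}\le0,\qquad|\ip{z}{x'}|\le E^{3/4},\\
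|\ip{z}{u-u_1}|\le E^{1/4}\xi .
\end{gather*}
Each of the last two conditions fails with probability at most $2e^{-\sqrt E/2}$. Hence $\PP_u[A]\ge\eta:=1/(5\sqrt E)$. Since $u-u_1\perp v$, inequality (\ref{side}) still holds on $A$. Moreover, $b\le\sqrt E$ and
\[
\log\frac{p_{x'}(y)}{p_u(y)}=b\ip{z}{v}-\ip{z}{u-u_1}-\frac{b^2+\|u-u_1\|^2}2 .
\]
So condition 2) of Lemma \ref{Lrank} holds with
\[
m(x')=k_a(\Delta)\exp\big(-1-E^{1/4}\xi-\xi^2/2\big).
\]

{\bfseries Bound on the rank.} Let $\rho$ be as in Lemma \ref{Lgeo}, and note that $\rho x'\in\F_\mu$. We claim that every $x''\in\D$ satisfies
\begin{equation}\label{claim}
\PP_u\big[A\cap\{p_{x''}\ge p_{x'}\}\big]\le k_a(\|\rho x'-x''\|).
\end{equation}
Let $r''=\|x''\|$, and let $\theta$ be the angle between $x'$ and $x''$. Write the component of $x''$ orthogonal to $x'$ as $r''\sin\theta\;v'$ with $\|v'\|=1$. Both points lie in the cell $\D$, so $|r''^2-r^2|\le1$ and $|\ip{x''-x'}{x}|\le1$. On $A$ we therefore have
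\begin{equation}\label{llr}
\begin{split}
\log\frac{p_{x''}(y)}{p_{x'}(y)}&=\ip{x''-x'}{\alpha x+sx'+z}+O(1)\\
&\le r''\sin\theta\,\ip{v'}{z}-\bar sr^2(1-\cos\theta)\\
&\qquad+O(E^{3/4}).
\end{split}
\end{equation}
If $\theta=\pi$, this is negative, and the event in (\ref{claim}) is empty.

Let $\theta<\pi$, and put $\Delta''=\|\rho x'-x''\|$ and $b''=b_a(\Delta'')$. If $b''=0$, the claim is trivial. Otherwise $\sqrt{2a}<\Delta''\le2\sqrt E$. The point $\tilde x=rx''/r''$ is within $O(E^{-1/2})$ of $x''$. Lemma \ref{Lgeo} gives
\[
\bar sr\tan\frac\theta2\ge\frac{\Delta''}2-\frac{a-\zeta E}{\Delta''}-O(E^{-1/2})\ge b''+\frac{\zeta\sqrt E}3 .
\]
In particular, $\theta$ is bounded away from zero, so $r^2(1-\cos\theta)$ is of order $E$. By (\ref{llr}), the event in (\ref{claim}) implies
\[
\ip{v'}{z}\ge\big(1-O(E^{-1/4})\big)\,\bar sr\tan\frac\theta2\ge b'',
\]
where the last step uses $b''\le\sqrt E$. This has probability $Q(b'')\le k_a(\Delta'')$, which proves (\ref{claim}).

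{\bfseries Conclusion.} Integrate (\ref{claim}) over $x''\in\D$. Since $\rho x'\in\F_\mu$, the result is at most $T_0$. So condition 3) of Lemma \ref{Lrank} holds with $T=2T_0\ge e^{-a}$. That lemma and (\ref{cell}) give
\[
w(x,\nu)\ge\frac{\exp(-a-1-E^{1/4}\xi-\xi^2/2)}{800\,E(E+1)^2}.
\]
For large $E$, the two values of $\xi$ give (\ref{shellconv}) and (\ref{thinconv}).
\end{proof}

\section{Proof of Theorem \ref{Tsphere}}
\begin{proof}
The bound on $J(\F_1)$ follows from (\ref{half}) and (\ref{compare}).

Let $N=\lfloor E/4\rfloor$, so that $N^2\le n$. Regard the first $N^2$ coordinates of $y\in\mathbb R^n$ as an $N\times N$ matrix, and let $\sigma(y)$ be its largest singular value. The function $\sigma$ is convex and $1$-Lipschitz. We use two results on matrices with independent standard Gaussian entries.
\begin{itemize}
\item $\EE\,\sigma(Z)\le2\sqrt N$ \cite[Theorem II.13]{Davidson}.
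\item If $W$ has rank one and unit Frobenius norm, and $\theta>1$ is fixed, then $\sigma(\theta\sqrt N\,W+Z)/\sqrt N\to\theta+1/\theta$ in probability \cite[Section 3.1]{BGN}.
\end{itemize}
The law in the second statement does not depend on $W$. Since $\sigma$ is Lipschitz, the convergence also holds for the mean, and it persists if $\theta$ is replaced by a sequence tending to $\theta$.

{\bfseries Generation of the codebook.} Let $\nu$ be the law of $X=\sqrt E\,UV^{\mathsf T}$, padded with zeros, where $U$ and $V$ are independent and uniform on the unit sphere of $\mathbb R^N$. For $x\in\F_1$ we have $\ip{x}{X}=E\,U^{\mathsf T}\Gamma V$ for a matrix $\Gamma$ of Frobenius norm at most $1$. Put $t=c_0+0.005$, and let $Z_1$ be an independent standard normal variable. Then
\begin{align*}
\EE\,e^{\pm t\ip{x}{X}}&\le\EE\,e^{t^2E^2\|\Gamma V\|^2/(2N)}\le\EE\,e^{t^2E^2V_1^2/(2N)}\\
&=\EE\,e^{tEZ_1V_1/\sqrt N}\le\EE\,e^{t^2E^2Z_1^2/(2N^2)}\\
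&=\big(1-t^2E^2/N^2\big)^{-1/2}.
\end{align*}
The first and third inequalities are (\ref{subg}). The second is Jensen's inequality, with the squared singular values of $\Gamma$ as weights. Since $tE/N\to4t<0.991$, for large $E$ we get
\begin{equation}\label{twenty}
\EE\,e^{t|\ip{x}{X}|}\le20\qquad\text{for all }x\in\F_1 .
\end{equation}

{\bfseries The test.} For $x\in\F_1$, let $y^\perp$ be the component of $y$ orthogonal to $x$. Define
\[
H_x=\big\{y:\ \ip{y}{x}\le(\lambda_0+10^{-5})E,\ \sigma(y^\perp)\ge1.006\sqrt E\big\}.
\]
Under $\PP_x$ the two conditions are independent, and $Y^\perp=Z^\perp$. By Jensen's inequality, $\EE\,\sigma(Z^\perp)\le\EE\,\sigma(Z)\le\sqrt E$. Gaussian concentration gives
\begin{equation}\label{Hx}
\PP_x[H_x]\le e^{-[(s_0-10^{-5})^2+0.006^2]E/2}\le e^{-(2\kappa+10^{-5})E}.
\end{equation}

Let $\epsilon_0=10^{-11}$. For $x'$ in the support of $\nu$, put $u=\lambda_0x+s_0x'$. We claim that
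\begin{equation}\label{Hc}
\PP_u[H_x^c]\le2e^{-\epsilon_0E}\qquad\text{if }|\ip{x}{x'}|\le\epsilon_0E .
\end{equation}
The first condition in $H_x$ fails with probability at most $e^{-(10^{-5}-\epsilon_0)^2E/2}\le e^{-\epsilon_0E}$. For the second condition, $Y^\perp$ differs from $s_0x'+Z$ by a vector of expected norm at most $\epsilon_0\sqrt E+1$. Since $s_0\sqrt{E/N}\to2s_0>1$,
\[
\frac{\EE\,\sigma(s_0x'+Z)}{\sqrt E}\to s_0+\frac1{4s_0}>1.0125 .
\]
Thus $\EE\,\sigma(Y^\perp)\ge1.012\sqrt E$ for large $E$. The second condition therefore fails with probability at most $e^{-0.006^2E/2}$, and (\ref{Hc}) follows.

{\bfseries The bound.} Let $M=\lfloor e^{(2\kappa+10^{-14})E}\rfloor$ and
\[
K(x,x')=\min\Big\{1,\ 2M^{\lambda_0}e^{-(c_0+0.005\epsilon_0)E+t|\ip{x}{x'}|}\Big\}.
\]
By (\ref{square}), every $x'$ in the support of $\nu$ satisfies
\[
\int_{H_x^c}\min\{Mp_x,p_{x'}\}\le M^{\lambda_0}e^{-c_0(E-\ip{x}{x'})}\,\PP_u[H_x^c].
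\]
The left side is also at most $1$. Hence it is at most $K(x,x')$. To see this, use (\ref{Hc}) if $|\ip{x}{x'}|\le\epsilon_0E$, and $\PP_u[H_x^c]\le1$ otherwise.

The function $\log K$ is $t\sqrt E$-Lipschitz in $x$, and $t<1/2$. By (\ref{twenty}) and $c_0=2\kappa(1+\lambda_0)$,
\[
M\!\int K(x,x')\,\nu(dx')\le40\,e^{(\sqrt2-5)10^{-14}E}\le1
\]
for large $E$. Let $\hat\nu$ be uniform on the points provided by Lemma \ref{Lsample}. Then every $x\in\F_1$ satisfies
\[
w(x,\hat\nu)\le\PP_x[H_x]+\frac1M\sum_iK(x,x_i)\le3\Lambda\,e^{-(2\kappa+10^{-14})E},
\]
where (\ref{Hx}) bounds the first term.
\end{proof}

\end{document}
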